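# Nearly Stable Coalitions of Bounded Size, Large Markets, and Exactly Strategy-Proof Lotteries

Claude

*Autonomous unpublished manuscript*

Roth, Rothblum and Vande Vate (1993) studied stability and incentives for lotteries over marriages. This paper takes both questions to markets in which coalitions have up to $k$ members, preferences over one's own coalition are arbitrary, and stable outcomes need not exist. For every $k$ and $\varepsilon>0$, and all sufficiently large markets, we construct an individually rational lottery mechanism in which truthful reporting stochastically dominates every misreport of every agent. At every preference profile, the expected fraction of an agent's coalitions that block is at most $\varepsilon$, for each size up to $k$. With sidepayments and bounded quasilinear values, the construction gives a budget-balanced mechanism that is truthful in expectation. Its expected loss of surplus per agent vanishes when worths are generated by independent types and shocks from any fixed, unknown distribution. The required market size comes from a compactness argument and is not explicit.

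## 1. Introduction.

A planner who sorts people into groups faces two kinds of constraints. People may leave the proposed groups to form others, and they may misstate the preferences on which the proposal is based. In the marriage model of Gale and Shapley (1962), the first problem can always be solved, but not together with the second (Roth (1982)). In the assignment model of Shapley and Shubik (1972), truthfulness, efficiency and voluntary participation are incompatible with a balanced budget (Myerson and Satterthwaite (1983)). Sönmez (1999) showed that such conflicts extend to a wide class of allocation problems.

Roth, Rothblum and Vande Vate (1993) gave the marriage and assignment models a common linear treatment. They read fractional matchings as lotteries, compared them by stochastic dominance, and introduced a product condition called strong stability. They also proved strategy-proofness for one side by showing that each man receives the best outcome in a set determined by the other agents. None of these notions refers to the number of sides or to the size of a match. The results, however, rest on the deferred acceptance algorithm. With three people to a match there is no such algorithm, and there may be no stable matching (Alkan (1988)).

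We show that in large markets the two kinds of constraints can nevertheless be reconciled for coalitions of any bounded size. The incentive constraints hold exactly, for all agents, in the sense of stochastic dominance. The stability constraints hold, in expectation, for all but a vanishing fraction of each agent's coalitions. No assumption is made about how preferences are generated. The model includes multi-sided matching, rooms or teams of bounded size, exchange along short cycles, and matching with couples. The proportion of blocking coalitions is the measure advocated for pairs by Eriksson and Häggström (2008). It is informative when a nonvanishing share of all coalitions is feasible and acceptable.

Most earlier work on large markets relaxes the incentive constraints. Immorlica and Mahdian (2005), Kojima and Pathak (2009) and Lee (2017) obtain approximate truthfulness in random two-sided markets. Kojima, Pathak and Roth (2013) do so when there are few couples, and Azevedo and Budish (2019) develop a general approximate notion. The existence results of Kaneko and Wooders (1982), Aharoni and Fleiner (2003) and Nguyen and Vohra (2018) cover larger coalitions, but do not provide dominant strategies for all agents.

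For two-sided markets, Ravindranath et al. (2021) and Sugano (2025) explore the tradeoff between stability and strategy-proofness, largely by computation in small markets. Kuwahara and Sugano (2026) find that requiring group strategy-proofness leaves a constant fraction of pairs blocking. With money, McAfee (1992) obtains dominant strategies and asymptotic efficiency for one good, and Segal-Halevi, Hassidim and Aumann (2018) do so for a fixed number of kinds of goods. Here every coalition may have its own private values.

The proof has three parts. We first smooth the strong stability condition into a fixed point equation (§4). Solving that equation does not make the mechanism truthful, because an agent's report affects the solution. We therefore attach dual variables to any finite computation of an approximate solution. They correct the probabilities so that each agent's probabilities become the increments of a potential (§5). The correction grows exponentially with the length of the computation. The second part shows that, from a suitable starting point, the error decreases at any prescribed exponential rate, whether or not the solution is unique or attracting (§6). The third part removes each agent's remaining influence on her own opportunities (§7). Sidepayments are treated in §8.

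## 2. Standard tools.

A *matching* in a family of sets is a subfamily of pairwise disjoint sets. We use the theorem of Pippenger and Spencer (1989) in its maximum degree form; see also Kahn (1996).

**THEOREM 1.** *For every $r$ and $\gamma>0$ there is $\beta>0$ such that the following holds for all sufficiently large $D$. If every vertex of an $r$-uniform hypergraph lies in at most $D$ edges, and every two vertices lie in at most $\beta D$ edges, then the edges can be split into at most $(1+\gamma)D$ matchings.*

**COROLLARY 2.** *For every $k$ and $\gamma\in(0,1)$ there is $\beta'>0$ with the following property. Let $x\ge0$ be weights on a finite family of nonempty sets of size at most $k$, with repetitions allowed. Suppose the sets containing any one point have weight at most $1-\gamma$, and those containing any two points have weight at most $\beta'$. Then some random matching contains each set $e$ with probability exactly $x_e$.*

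PROOF. Take $\beta$ from Theorem 1 with $r=k+1$, and let $\beta'=\beta/4$. Replace $e$ by $\lceil bx_e\rceil$ copies, each padded to size $k+1$ with its own new points. For a large integer $b$, Theorem 1 applies with $D=b/(1+\gamma)$ and splits the copies into $b$ matchings. One of these, chosen uniformly, contains a copy of $e$ with probability at least $x_e$. Delete sets at random to obtain equality. □

We also use three facts about real Banach spaces (see Deimling (1985) and Dunford and Schwartz (1958)).

- A continuous self-map of a nonempty closed convex set has a fixed point if its image is relatively compact (Schauder).
- If a differentiable map sends a neighborhood of a point into a compact set, its derivative at that point is compact.
- If some power of a bounded linear operator is compact, its nonzero spectrum consists of isolated eigenvalues of finite algebraic multiplicity.

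The next lemma combines the Lyapunov–Perron construction of a strong stable manifold (cf. Hirsch, Pugh and Shub (1977)) with Brouwer's theorem.

**LEMMA 3.** *Let $\Psi$ be a continuously differentiable self-map of a real Banach space $X$, with fixed point $p^*$. Suppose some power of $J=D\Psi(p^*)$ is compact. Let $\mathcal C$ be a convex set whose closure contains a neighborhood of $p^*$. Then for every $\delta\in(0,1)$ there is $p\in\mathcal C$ such that*
$$\|\Psi^tp-p^*\|\le\delta^t\qquad\text{for all }t\ge0 .$$

PROOF. Translate so that $p^*=0$. After decreasing $\delta$, we may assume that $J$ has no spectrum of modulus $\delta$. Let $P$ and $P'$ be the spectral projections for moduli greater and less than $\delta$. The space $PX$ is finite dimensional, $J$ is invertible on it, and
$$\sum_{t\ge0}\delta^{-t}\|J^tP'\|+\sum_{t\ge1}\delta^{t}\|J^{-t}P\|<\infty .$$
Put $R=\Psi-J$. For $b\in P'X$ consider the equations
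$$y_t=J^tb+\sum_{0\le i<t}J^{t-1-i}P'R(y_i)-\sum_{i\ge t}J^{t-1-i}PR(y_i),\qquad t\ge0,$$
in the space of sequences with norm $\sup_t\delta^{-t}\|y_t\|$. The Lipschitz constant of $R$ is arbitrarily small near $0$. So for all small $b$, the right side is a contraction of a fixed ball of radius at most $1$. Its fixed point is continuous in $b$ and is zero when $b=0$. It satisfies $y_{t+1}=Jy_t+R(y_t)=\Psi y_t$. Moreover $y_0=b+h(b)$, where $h$ is continuous, takes values in $PX$, and has $h(0)=0$.

It remains to find a point $b+h(b)$ in $\mathcal C$. If $PX=\{0\}$, any point of $\mathcal C$ near $0$ will do. Otherwise choose a simplex $\Sigma\subset PX\cap\overline{\mathcal C}$ that is a neighborhood of $0$ in $PX$. Moving its vertices into $\mathcal C$ gives an affine map $\phi:\Sigma\to\mathcal C$, as close to the identity as we wish. If it is close enough, then
$$\xi\mapsto \xi-P\phi(\xi)+h(P'\phi(\xi))$$
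maps $\Sigma$ into itself. At a fixed point $\xi$, the point $p=\phi(\xi)$ satisfies $p=P'p+h(P'p)$. □

## 3. The coalition model.

Fix $k\ge2$. There is a set $V$ of $N\ge2k$ agents. For $2\le j\le k$, every set of $j$ agents has $K_j\ge1$ possible *contracts*. A publicly known set of contracts is *feasible*. We write $u\in e$ if $u$ is a member of contract $e$, and $E_u$ for the set of contracts of $u$. An outcome is a matching of feasible contracts.

Each agent $u$ has a strict order $>_u$ on $E_u$ and the option of staying alone. A contract is *acceptable* to her if she prefers it to staying alone. A feasible contract *blocks* an outcome if all of its members prefer it to what they receive.

A *mechanism* assigns a lottery over outcomes to each profile of reported orders. It is *individually rational* if it uses only contracts reported acceptable by all their members. It is *strategy-proof* if, for every agent and all reports of the others, her lottery under truthful reporting weakly stochastically dominates her lottery under any other report. Truth is then optimal for every expected utility function consistent with her order.

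**THEOREM 4.** *For every $k\ge2$ and $\varepsilon>0$ there is $N_0$, depending only on $k$ and $\varepsilon$, such that for $N\ge N_0$ some individually rational, strategy-proof mechanism has the following property. At every profile, for every agent $u$ and every $2\le j\le k$, the expected number of blocking contracts of size $j$ that contain $u$ is at most*
$$\varepsilon K_j\binom{N-1}{j-1}.$$

The proof occupies §§4–7. Give a contract of size $j$ the weight
$$\omega_e=\Big[(k-1)K_j\tbinom{N-1}{j-1}\Big]^{-1}.$$
Then, for distinct agents $u$ and $v$,
$$\sum_{e\ni u}\omega_e=1,\qquad \sum_{e\ni u,v}\omega_e=\frac{k}{2(N-1)}\le\frac kN. \tag{1}$$

A *market* consists of $V=\{1,\dots,N\}$, the numbers $K_j$, a profile, and a set $A$ of contracts, each acceptable to all its members. For Theorem 4, $A$ will be the set of all feasible contracts of this kind. A *position* is a pair $(u,e)$ with $u\in e$. Put
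$$S_{u,e}=\{f\in A\cap E_u: f>_ue\},\qquad \operatorname{rk}_u(e)=\sum_{f\in E_u:\ f>_ue}\omega_f .$$
For a real function $p$ on positions, write
$$p^e=\prod_{v\in e}p(v,e),\qquad p^{e\setminus u}=\prod_{v\in e,\ v\ne u}p(v,e).$$
Besides the maximum norm $\|p\|_\infty$, we use
$$\|p\|_*=\frac1N\sum_u\max_{e\in E_u}|p(u,e)|,\qquad \|p\|_2^2=\frac1N\sum_u\sum_{e\in E_u}\omega_e\,p(u,e)^2 .$$

## 4. A smooth form of strong stability.

Suppose a lottery uses each $e\in A$ with probability $x_e$, and uses no other contract. For $e\in A$, the probability that its member $u$ does worse than $e$ is
$$s_{u,e}=1-\sum_{f\ge_ue}x_f .$$
For pairs, the strong stability condition of Roth, Rothblum and Vande Vate is $\prod_{u\in e}s_{u,e}=0$. We shall instead make $x_e/\omega_e$ at least a large multiple of this product. Since each agent has only one unit of probability, the product must then be small on average. Product formulas of a related kind describe the random utility markets of Dagsvik (2000) and Menzel (2015).

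Fix an integer $m\ge1$ and set
$$c=m+1,\qquad a=2^{-m-1},\qquad \gamma=a^{2k},\qquad \eta=\frac{\gamma}{4c+6},$$
$$g(w)=\tfrac12(1-w/2)^m,\qquad F(w)=1-(1-w/2)^{m+1}.$$
Then $F(0)=0$ and $F'=cg$. On $[0,1]$ we have
$$a\le g\le\tfrac12,\qquad |g'|\le m,\qquad a\le 1-F\le2g,\qquad F''\le-a. \tag{2}$$
For a function $p$ on positions, define
$$W[p](u,e)=\sum_{f\in S_{u,e}}\omega_f\,p^{f\setminus u},\qquad \Psi p=g(W[p]).$$
The next lemma shows that approximate fixed points of $\Psi$ give nearly stable lotteries.

**LEMMA 5.** *Let $N$ be sufficiently large in terms of $k$ and $m$. Suppose $p$ has values in $[a,\frac12]$ and $\|\Psi p-p\|_\infty\le\eta$. Let $x$ vanish off $A$ and satisfy*
$$|x_e/\omega_e-cp^e|\le(c+3)\eta\qquad\text{for } e\in A.$$
*Then there is a random matching with marginals $x$ such that, for every $u$,*
$$\sum_{e\in A\cap E_u}\omega_e\Pr(e\text{ blocks})\le3(2/c)^{1/k}.$$

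PROOF. Since $\gamma\le p^e\le\frac14$ and $(c+3)\eta\le\gamma/2$,
$$\tfrac c2\,\omega_ep^e\le x_e\le c\,\omega_e\qquad\text{for } e\in A. \tag{3}$$
Let $w=W[p]$. For $f\in A\cap E_u$, the number $x_f$ is within $(2c+3)\eta\,\omega_f=\gamma\omega_f/2$ of
$$F'(w(u,f))\,\omega_fp^{f\setminus u}.$$
Summed over an initial segment $S$ of $u$'s ranking of $A\cap E_u$, these terms form a Riemann sum for the monotone function $F'$, with mesh at most $k/N$. Hence, for $N\ge2ck/\gamma$,
$$\Big|\sum_{f\in S}x_f-F\Big(\sum_{f\in S}\omega_fp^{f\setminus u}\Big)\Big|\le\gamma. \tag{4}$$
By (2) and (4), the total of $x$ at one agent is at most $1-a+\gamma\le1-\gamma$. By (1) and (3), the total on any two agents is at most $ck/N$. Corollary 2 supplies the random matching.

For $e\in A$, (2) and (4) also give
$$s_{u,e}\le2g(w(u,e))+\gamma\le2p(u,e)+2\eta+\gamma\le3p(u,e).$$
The probability that $e$ blocks is at most $\min_{v\in e}s_{v,e}\le3(p^e)^{1/k}$. By (3), $\sum_{e\in A\cap E_u}\omega_ep^e\le2/c$. Jensen's inequality completes the proof. □

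Call a function $h$ on positions *regular* if it has values in $[0,1]$ and always satisfies
$$|h(u,e)-h(u,e')|\le m\,|\operatorname{rk}_u(e)-\operatorname{rk}_u(e')| .$$
The following estimates are uniform over markets.

**LEMMA 6.** *Let $p,p'$ have values in $[0,1]$.*

(a) *$\Psi p$ is regular and has values in $[a,\frac12]$.*

(b) *$\|\Psi p-\Psi p'\|_\infty\le km\|p-p'\|_*$.*

(c) *If $h,h'$ are regular and $0<t\le1$, then*
$$\|h-h'\|_*\le2m(t+k/N)+t^{-1/2}\|h-h'\|_2 .$$

(d) *For every $\beta>0$ there is $M=M(k,m,\beta)$ such that, if $N\ge M$, any list of $M$ regular functions contains two, $h$ and $h'$, with $\|\Psi h-\Psi h'\|_*\le\beta$.*

PROOF. The function $W[p]$ has values in $[0,1]$ and is $1$-Lipschitz in the rank. This gives (a). Part (b) follows from (1), (2) and
$$|p^{f\setminus u}-p'^{\,f\setminus u}|\le\sum_{v\in f,\ v\neq u}|p(v,f)-p'(v,f)|.$$

For (c), fix $u$ and a contract $e$ maximizing $|h-h'|(u,e)$. The contracts of $u$ whose ranks are within $t+k/N$ of $\operatorname{rk}_u(e)$ have total weight at least $t$. At one of them, $|h-h'|$ is therefore at most
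$$\Big(t^{-1}\sum_{f\in E_u}\omega_f\,(h-h')(u,f)^2\Big)^{1/2}.$$
Use regularity to pass to $e$, and average over $u$.

For (d), draw $s$ independent samples. Each consists of a uniform size $j\in\{2,\dots,k\}$, a uniform set $T$ of $j-1$ agents, and a uniform index in $\{1,\dots,K_j\}$. For each $u\notin T$, the sample names a contract $f$ with members $T\cup\{u\}$. A given $f\in E_u$ of size $j$ is named with probability $\omega_f(N-j+1)/N$.

Let $\widetilde W[h](u,e)$ be the sample average of
$$\frac{N}{N-j+1}\,\mathbf 1[f\in S_{u,e}]\,h^{f\setminus u},$$
where a sample with $u\in T$ contributes zero. The terms lie in $[0,2]$ and have mean $W[h](u,e)$. Hence $\mathbb E\|\widetilde W[h]-W[h]\|_2^2\le4/s$. We can thus fix the samples so that at least half of the $M$ functions have squared error at most $8/s$.

The estimate $\widetilde W[h]$ depends only on the functions $h(v,\cdot)$ of the at most $ks$ sampled agents. These are bounded $m$-Lipschitz functions on subsets of $[0,1]$. If $M$ is large in terms of $k,m,s$, then two functions $h,h'$ in the good half differ by at most $1/s$ at all positions of sampled agents. For these,
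$$\|\Psi h-\Psi h'\|_2\le m\big(2\sqrt{8/s}+2k/s\big).$$
Now apply (a) and (c), choosing first $t$ small, then $s$ large, and then $M$ large. □

## 5. Networks and their duals.

A *network* is a finite sequence of real polynomials $p_1,\dots,p_n$, where $p_i$ has variables $w_1,\dots,w_{i-1}$. In any market it defines functions on positions, recursively, by
$$p_i(u,e)=p_i\big(w_1(u,e),\dots,w_{i-1}(u,e)\big),\qquad w_i=W[p_i].$$
Its *output* is $p_n$, and its *residual* is
$$r=\Psi p_n-p_n=g(w_n)-p_n .$$

We attach dual variables $q_i$ and $\hat w_i$ to the network. They are computed in reverse order, as in the adjoint method of optimal control and in back-propagation (Rumelhart, Hinton and Williams (1986)). Write
$$\langle q,p\rangle^{e}=\sum_{v\in e}q(v,e)\prod_{v'\in e,\ v'\ne v}p(v',e),$$
and define $\langle q,p\rangle^{e\setminus u}$ in the same way, with $u$ omitted from the sum and the products. For $i=n,\dots,1$, put
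$$q_i=\begin{cases}c\,r,&i=n,\\[2pt] \displaystyle\sum_{j>i}\hat w_j\,\frac{\partial p_j}{\partial w_i},&i<n,\end{cases}
\qquad\quad \hat w_i(u,e)=\sum_{f\in S_{u,e}}\omega_f\langle q_i,p_i\rangle^{f\setminus u}. \tag{5}$$

For $f\in E_u$ and an arbitrary set $S\subseteq E_u$, define the *increment* $d_{u,f}$ and the *state* $y(u,S)$, both in $\mathbb R^{2n}$, by
$$d_{u,f}=\Big(\big(p_i^{f\setminus u}\big)_{i},\ \big(\langle q_i,p_i\rangle^{f\setminus u}\big)_{i}\Big),\qquad y(u,S)=\sum_{f\in S}\omega_f\,d_{u,f}. \tag{6}$$
Thus $y(u,S_{u,e})$ is the value of $(w,\hat w)$ at $(u,e)$. For a fixed network, all these quantities are bounded uniformly over markets. The *potential* of the network is the polynomial
$$\Phi(w,\hat w)=F(w_n)+H(w,\hat w),\qquad H(w,\hat w)=\sum_{i=1}^n\hat w_i\,p_i(w).$$

The members of a contract must all receive it with the same probability. The dual variables are chosen to ensure this, however large the residual may be.

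**LEMMA 7.** *For every contract $e$, the number*
$$X_e=\nabla\Phi\big(y(u,S_{u,e})\big)\cdot d_{u,e}$$
*is the same for all $u\in e$.*

PROOF. At the position $(u,e)$ we have
$$\frac{\partial\Phi}{\partial\hat w_i}=p_i,\qquad \frac{\partial\Phi}{\partial w_i}=q_i\quad(i<n),\qquad \frac{\partial\Phi}{\partial w_n}=cg(w_n)=cp_n+q_n .$$
Consequently
$$X_e=cp_n^e+\sum_i\Big(q_i(u,e)\,p_i^{e\setminus u}+p_i(u,e)\,\langle q_i,p_i\rangle^{e\setminus u}\Big)=cp_n^e+\sum_i\langle q_i,p_i\rangle^e,$$
which does not involve the choice of $u$. □

We next bound the correction $H$. Call a network *$\theta$-accurate* in a market if $\|r\|_\infty\le\theta$ and
$$|H(y)|\le\theta,\qquad |\nabla H(y)\cdot d_{u,f}|\le\theta,\qquad |\nabla^2H(y)[d_{u,f},d_{u,f'}]|\le\theta$$
for all $u$, all $f,f'\in E_u$, and all $y=y(u,S)$ with $S\subseteq E_u$.

Let $\nu$ be a network of length $n_0$ whose output has values in $[0,1]$ in every market. For $\ell\ge2$, let $\nu[\ell]$ be obtained by appending the $\ell$ polynomials
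$$p_i=g(w_{i-1}),\qquad n_0<i\le n=n_0+\ell .$$
Its output is $\Psi^\ell p_{n_0}$. We call networks of this form *admissible*. The *defect* of an admissible network in a market is
$$\Delta=\|p_n-p_{n-1}\|_2^2\in[0,1].$$

**LEMMA 8.** *For $\nu$ as above there is a constant $C=C(k,m,\nu)$ with the following property. Let $\ell\ge2$ and $0<\tau\le1$. In every market in which $\nu[\ell]$ has defect at most $\tau$, it is $\theta$-accurate for*
$$\theta=C(2km)^\ell\big(\tau^{1/3}+1/N\big).$$

PROOF. Implied constants in this proof depend only on $k$, $m$ and $\nu$. The functions $p_n$ and $p_{n-1}$ are regular, and $r=\Psi p_n-\Psi p_{n-1}$. Lemma 6(b) and (c), with $t=\tau^{1/3}$, give
$$\|r\|_\infty=O(\tau^{1/3}+1/N).$$

For $i\ge n_0$, the function $p_i$ has values in $[0,1]$. So do the $w_i$-coordinates of all increments and states. For $n_0\le i<n$, equation (5) reads $q_i=\hat w_{i+1}g'(w_i)$, whence $\|q_i\|_\infty\le km\|q_{i+1}\|_\infty$. For $i<n_0$, the function $q_i$ involves only those $\hat w_j$ with $i<j\le n_0$, and their coefficients are $O(1)$. Hence all $q_i$, and all $\hat w$-coordinates of increments and states, are $O((km)^\ell\|r\|_\infty)$.

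At any state, each polynomial $p_i$ and its first two derivatives along increments are $O(1)$. Each of the $n_0+\ell$ terms of $H$, together with its first two derivatives along increments, is therefore $O((km)^\ell\|r\|_\infty)$. Finally, $n_0+\ell=O(2^\ell)$. □

## 6. Finitely many networks suffice.

Lemma 8 is useful only if the defect decreases much faster than $(2km)^{-\ell}$. We do not assume that iteration of $\Psi$ converges from a typical starting point. Instead, Lemma 3 will provide special starting points that are themselves outputs of networks.

**LEMMA 9.** *There are a finite set $\mathcal N$ of admissible networks and numbers $\tau_\nu>0$ $(\nu\in\mathcal N)$, depending only on $k$ and $m$, such that in every sufficiently large market:*

(a) *some $\nu\in\mathcal N$ has defect $\Delta_\nu\le\tau_\nu$;*

(b) *every $\nu\in\mathcal N$ with $\Delta_\nu\le2\tau_\nu$ is $\eta$-accurate.*

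PROOF. Call a pair $(\nu,\tau)$, with $\nu$ admissible and $\tau>0$, *certified* if $\nu$ is $\eta$-accurate in all sufficiently large markets with $\Delta_\nu\le2\tau$. Suppose the lemma is false. Consider the following sets of markets:

- those with $N\ge n$, for each integer $n$;
- those with $\Delta_\nu>\tau$, for each certified pair $(\nu,\tau)$.

These sets have the finite intersection property, so they belong to an ultrafilter $\mathcal U$ on the set of markets. We shall find a certified pair that contradicts this.

*The limit space.* Regard the output of a network as a rule that assigns to every market a function on its positions. Let $\mathcal A$ be the set of these rules. By concatenating networks and appending one polynomial, we see that $\mathcal A$ is an algebra, contains the constants, and is closed under $W$. Define seminorms on it by
$$\|p\|=\lim_{\mathcal U}\|p\|_\infty,\qquad |p|_*=\lim_{\mathcal U}\|p\|_* .$$
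Let $X$ be the Banach algebra obtained by completing $\mathcal A$ modulo the elements with $\|p\|=0$.

The map $W$ is a sum of homogeneous polynomial maps of degrees $1,\dots,k-1$. By interpolation and polarization, the associated symmetric multilinear maps preserve $\mathcal A$. They have norm at most $1$ in every market. Thus $\Psi$ extends to a continuous polynomial map of $X$, which is continuously differentiable.

*A fixed point.* Let $\mathcal C\subset\mathcal A$ consist of the rules with values in $[0,1]$ in every market. Let $\mathcal R\subset\mathcal C$ consist of the rules that are regular in every market. Both sets are convex. Let $\mathcal D$ be the convex hull of $\Psi\mathcal R$. By Lemma 6(a),
$$\Psi\mathcal C\subseteq\mathcal R,\qquad \mathcal D\subseteq\mathcal R,\qquad \Psi\mathcal D\subseteq\mathcal D .$$

Fix $\beta>0$ and take $M$ from Lemma 6(d). Among any $M$ rules of $\Psi\mathcal R$, some pair is within $\beta$ in $\|\cdot\|_*$ in each large market. There are finitely many pairs, so one pair works on a set in $\mathcal U$. Hence $\Psi\mathcal R$ is totally bounded for $|\cdot|_*$, and so is its convex hull $\mathcal D$. By Lemma 6(b), $\Psi\mathcal D$ is totally bounded in $X$. Schauder's theorem gives $p^*\in\overline{\mathcal D}$ with $\Psi p^*=p^*$.

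*The hypotheses of Lemma 3.* The rules in $\mathcal D$ have values in $[a,\frac12]$. Hence any $p\in\mathcal A$ with $\|p-p^*\|<a$ has values in $[0,1]$ on a set of markets in $\mathcal U$. Its values in all markets lie in some interval $[-B,B]\supset[0,1]$. Choose a polynomial $h$ that maps $[-B,B]$ into $[0,1]$ and is uniformly close to the identity on $[0,1]$. Then $h(p)$ lies in $\mathcal C$ and is close to $p$ in $X$.

It follows that $\overline{\mathcal C}$ contains a neighborhood of $p^*$. Since $\Psi^3\mathcal C\subseteq\Psi\mathcal D$, the map $\Psi^3$ sends this neighborhood into a compact set. Therefore $D\Psi(p^*)^3=D(\Psi^3)(p^*)$ is compact.

*The contradiction.* Apply Lemma 3 with $\delta=(4km)^{-2}$, and let $\nu$ be a network whose output is the resulting $p\in\mathcal C$. Then
$$\|\Psi^\ell p-\Psi^{\ell-1}p\|\le2\delta^{\ell-1}.$$
So the defect of $\nu[\ell]$ is less than $\tau_\ell=5\delta^{2\ell-2}$ on a set in $\mathcal U$. On the other hand, $(2km)^\ell(2\tau_\ell)^{1/3}\to0$. By Lemma 8, the pair $(\nu[\ell],\tau_\ell)$ is certified for large $\ell$. This contradicts the choice of $\mathcal U$. □

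## 7. Incentives.

We now build the mechanism. Quantities belonging to $\nu\in\mathcal N$ carry the index $\nu$. Let $B\ge1$ bound the absolute values of the potentials $\Phi_\nu$ and their first two derivatives along increments, at all states in all markets.

On the compact set of vectors $\Delta\in[0,1]^{\mathcal N}$ with $\Delta_\nu\le\tau_\nu$ for some $\nu$, define
$$\bar\chi_\nu(\Delta)=\frac{(2\tau_\nu-\Delta_\nu)^+}{\sum_{\mu\in\mathcal N}(2\tau_\mu-\Delta_\mu)^+}.$$
By Lemma 9, in a large market this is a probability distribution on $\eta$-accurate networks. Choose polynomials $\chi_\nu$ that are within $\eta/(B|\mathcal N|)$ of $\bar\chi_\nu$ on the compact set.

To track whose reports enter each term, introduce an indeterminate $z_v$ for every agent, and write $z^I=\prod_{v\in I}z_v$. Repeat the recursions of §5, multiplying the term for $f$ by $z^{f\setminus u}$ in every sum that defines $w_i$, $\hat w_i$ or a state. Thus
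$$y(u,S)=\sum_{f\in S}\omega_f\,z^{f\setminus u}d_{u,f}. \tag{7}$$
Similarly, put
$$\Delta=\frac1N\sum_vz_v\sum_{f\in E_v}\omega_f\,(p_n-p_{n-1})(v,f)^2 . \tag{8}$$
All quantities, including $\chi_\nu=\chi_\nu(\Delta)$, become polynomials in $z$, and take their former values at $z=\mathbf 1$. Lemma 7 remains true with the same proof.

For a polynomial $Q$, let $L(Q)$ be the sum of the coefficients of its squarefree monomials. Discarding repeated indices in this way is the device behind Hoeffding's (1948) U-statistics. The mechanism will use no contract outside $A$, and will use $e\in A$ with probability
$$x_e=\omega_e\,L\Big(z^e\sum_{\nu\in\mathcal N}\chi_\nu X^\nu_e\Big). \tag{9}$$

**LEMMA 10.** *Let $Q_\nu$ be one of*
$$\Phi_\nu(y),\qquad \nabla\Phi_\nu(y)\cdot d^\nu_{u,f},\qquad \nabla^2\Phi_\nu(y)[d^\nu_{u,f},d^\nu_{u,f'}],\qquad\text{where } y=y_\nu(u,S).$$
*If $N$ is sufficiently large in terms of $k$ and $m$, then for every set $I$ of at most $2k$ agents,*
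$$\Big|L\Big(z^I\sum_\nu\chi_\nu Q_\nu\Big)-\sum_\nu\bar\chi_\nu Q_\nu(\mathbf 1)\Big|\le2\eta,$$
*where $\bar\chi_\nu$ is evaluated at the defects of the market.*

PROOF. Put $\sigma=N^{-1}\sum_vz_v$. Write $Q\ll Q'$ if each coefficient of $Q$ is at most the corresponding coefficient of $Q'$ in absolute value. Since $N\ge2k$,
$$\sum_{f\in E_u}\omega_fz^{f\setminus u}\ll\sum_{j=2}^k(2\sigma)^{j-1}.$$
The polynomial $Q=\sum_\nu\chi_\nu Q_\nu$ is built from constants by boundedly many stages of sums, products, and averages of the forms (7) and (8). By induction, $Q\ll C(1+\sigma)^b$, where $C$ and $b$ depend only on $k$ and $m$.

In $\sigma^i$, the monomials that repeat a variable or contain a variable from $I$ have total coefficient at most $(i^2+2ki)/N$. Hence $L(z^IQ)=Q(\mathbf 1)+O(1/N)$. Replacing $\chi_\nu$ by $\bar\chi_\nu$ changes $Q(\mathbf 1)$ by at most $\eta$. □

For each agent $u$, define a set function on $E_u$ by
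$$\rho_u(S)=L\Big(z_u\sum_\nu\chi_\nu\,\Phi_\nu\big(y_\nu(u,S)\big)\Big).$$

**LEMMA 11.** *Let $N$ be sufficiently large in terms of $k$ and $m$.*

(a) *The function $\rho_u$ does not depend on the report of $u$, and $\rho_u(\emptyset)=0$.*

(b) *For $e\in A\cap E_u$, we have $x_e=\rho_u(S_{u,e}\cup\{e\})-\rho_u(S_{u,e})$.*

(c) *The function $\rho_u$ is increasing and submodular.*

PROOF. The number $L(z_uQ)$ depends only on the restriction of $Q$ to $z_u=0$. Make this substitution, and consider a position $(v,f)$ with $v\ne u$. In the sums that define its state, only contracts without $u$ survive. Whether such a contract lies in $S_{v,f}$ does not depend on $u$'s report, and its term involves only positions of agents other than $u$.

By induction in the order $w_1,\dots,w_n,\hat w_n,\dots,\hat w_1$, the states at all such positions are independent of $u$'s report. So are the increments $d_{u,f}$, the states $y(u,S)$ for fixed $S$, and the defects (8). Also $\Phi_\nu(0)=0$. This proves (a).

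Adding $f\notin S$ to $S$ adds $\omega_fz^{f\setminus u}d_{u,f}$ to the state. In the Taylor expansion of $\Phi_\nu$, the functional $L$ annihilates all higher powers of this term. Writing $y_\nu=y_\nu(u,S)$, we therefore have the exact identity
$$\rho_u(S\cup\{f\})-\rho_u(S)=\omega_f\,L\Big(z^f\sum_\nu\chi_\nu\nabla\Phi_\nu(y_\nu)\cdot d^\nu_{u,f}\Big). \tag{10}$$
With Lemma 7, this proves (b). Likewise, for distinct $f,f'\notin S$, the mixed second difference of $\rho_u$ is
$$\omega_f\omega_{f'}\,L\Big(z_u\,z^{f\setminus u}z^{f'\setminus u}\sum_\nu\chi_\nu\nabla^2\Phi_\nu(y_\nu)[d^\nu_{u,f},d^\nu_{u,f'}]\Big). \tag{11}$$

Consider a network with $\bar\chi_\nu>0$, evaluated at $z=\mathbf 1$. Its output lies in $[a,\frac12]$, and the $w_n$-coordinate $w$ of any state lies in $[0,1]$. By (2),
$$F'(w)\,p_n^{f\setminus u}\ge\gamma,\qquad F''(w)\,p_n^{f\setminus u}p_n^{f'\setminus u}\le-\gamma .$$
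The network is $\eta$-accurate, so the correction $H$ changes each of these derivatives by at most $\eta$.

Since $3\eta<\gamma$, Lemma 10 shows that (10) is positive. It also shows that (11) is negative when $u$ is the only common member of $f$ and $f'$. If they have another common member, (11) is zero. This proves (c). □

Thus each agent receives a greedy vertex (Edmonds (1970)) of a polymatroid that she cannot influence.

PROOF OF THEOREM 4. Choose $m$ so that $3k(2/c)^{1/k}\le\varepsilon$, and let $N$ be large.

We first construct the lottery. Let $p_\nu$ be the output of $\nu$ at $z=\mathbf 1$. If $\bar\chi_\nu>0$, accuracy gives $|X_e^\nu(\mathbf 1)-cp_\nu^e|\le(c+1)\eta$. By Lemma 10, for $e\in A$,
$$x_e=\omega_e\Big(\sum_\nu\bar\chi_\nu\,cp_\nu^e+\theta_e\Big),\qquad |\theta_e|\le(c+3)\eta .$$
Put $x_e^\nu=\omega_e(cp_\nu^e+\theta_e)$ on $A$, and $x^\nu_e=0$ elsewhere. Draw $\nu$ with probability $\bar\chi_\nu$, and then draw the random matching that Lemma 5 provides for $x^\nu$.

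The resulting lottery is individually rational, and its marginals are exactly (9). Since the contracts of $u$ of each size have total weight $1/(k-1)$, Lemma 5 gives the required bound on blocking contracts.

Now fix $u$ and the reports of the others. Let $G$ be the set of her feasible contracts that all other members report acceptable. For any report of $u$ and any $T\subseteq E_u$, Lemma 11 gives
$$\sum_{e\in T}x_e\le\sum_{e\in T\cap A}\Big[\rho_u\big((S_{u,e}\cap T)\cup\{e\}\big)-\rho_u(S_{u,e}\cap T)\Big]=\rho_u(T\cap A)\le\rho_u(T\cap G).$$
The last quantity does not depend on her report. If she is truthful and $T$ is an initial segment of her acceptable contracts, equality holds throughout. Truthful reporting also gives her, with probability one, an outcome at least as good as staying alone. It therefore maximizes the probability of every upper contour set of her order. □

The two stages of this lottery matter. As Roth, Rothblum and Vande Vate observed, strong stability is not preserved by averaging, and two lotteries with the same marginals may differ in stability. Here the marginals secure the incentives, and the choice of decomposition secures stability.

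In some markets one institution reports for many agents, as a hospital does for its jobs. The construction extends to this case.

**THEOREM 12.** *For every $k$ and $\varepsilon>0$ there is $\beta>0$ with the following property. Suppose the agents are divided into publicly known groups, each of size at most $\beta N$. Then there is a mechanism with all the properties in Theorem 4 in which no agent's lottery depends on the reports of the other members of her group. In particular, truthful reporting by a whole group maximizes the sum of its members' expected utilities.*

PROOF. Note that $N\ge1/\beta$. Use the construction for $\varepsilon/2$, with two changes. First, exclude from $A$, from $G$ and from the domains of the $\rho_u$ all contracts with two members in one group. These are at most a fraction $k^2\beta$ of any agent's contracts of each size. Second, identify the variables $z_v$ within each group before applying $L$.

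In Lemma 10, the discarded monomials of $\sigma^i$ now have total coefficient at most $(i^2+2ki)\beta$, provided the agents of $I$ lie in different groups. So the lemma holds for such $I$ when $\beta$ is small. In every other case, (11) is zero. Setting $z_u=0$ now removes the whole group of $u$, so $\rho_u$ and $G$ are independent of all reports from that group. The rest of the proof is unchanged, once $k^2\beta\le\varepsilon/2$. □

For example, take $k=3$, regard a couple as one agent, and regard the jobs of a hospital as one group. Theorem 12 then gives a nearly stable mechanism for matching with couples, with blocking counted job by job. It is exactly truthful for single applicants, for couples, and for hospitals whose utilities are additive over jobs.

## 8. The assignment model.

We now allow sidepayments. Each agent $u$ privately knows a value $a_u(T)\in[-1,1]$ for every coalition $T\ni u$ with $2\le|T|\le k$. Staying alone is worth zero, and her payoff is her value plus her transfer. The *worth* of $T$ is
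$$\alpha(T)=\sum_{u\in T}a_u(T).$$
Let OPT be the largest total worth of a family of disjoint coalitions. The assignment game and its multi-sided versions are special cases. The core constraints on a payoff vector $U$ are $\sum_{u\in T}U_u\ge\alpha(T)$.

Say that worths *follow a type model* if, for $|T|=j$,
$$\alpha(T)=\alpha_j\big((t_u)_{u\in T},\,\xi_T\big).$$
Here the types $t_u$ are identically distributed, the shocks $\xi_T$ are identically distributed, and all are independent. The function $\alpha_j$ is measurable and symmetric in the types. Neither the functions nor the distributions depend on $N$. The split of $\alpha(T)$ into individual values is unrestricted within $[-1,1]$.

**THEOREM 13.** *For every $k$ there is a sequence of mechanisms, one for each $N$, whose realized payoffs $U_u$ have the following properties.*

(a) *Truthful reporting maximizes an agent's expected payoff, whatever the others report. A truthful agent's payoff is never negative. Transfers sum to zero within each coalition formed.*

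(b) *Under truthful reporting, uniformly over value profiles and for $2\le j\le k$,*
$$\binom Nj^{-1}\sum_{|T|=j}\mathbb E\Big(\alpha(T)-\sum_{u\in T}U_u\Big)^+\longrightarrow0 .$$

(c) *Under truthful reporting, if worths follow any type model, then*
$$\mathbb E\Big[\mathrm{OPT}-\sum_uU_u\Big]=o(N).$$

PROOF. Fix $\beta>0$. Let a contract for $T$ be a vector of transfers that sum to zero, are multiples of $\beta$, and are at most $k+1$ in absolute value. Let $K$ bound the number of contracts per coalition. Rank each agent's contracts by reported payoff, break ties by a fixed order, and call a contract acceptable if its payoff is positive. Apply Theorem 4 with $\varepsilon=\beta/K$. This gives (a), and truthful payoffs lie in $[0,k]$.

Suppose that $\alpha(T)-\sum_{u\in T}U_u\ge2k\beta$ at a realized outcome. For all members of $T$ but one, choose a transfer that gives a payoff in $[U_u+\beta,\,U_u+2\beta)$. Give the last member the balancing transfer. All members gain. Their payoffs are positive and sum to at most $k$, so these transfers form a contract, and it blocks.

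The expected fraction of such coalitions is therefore at most $K\varepsilon=\beta$, and the average in (b) is at most $3k\beta$. Letting $\beta$ decrease to zero slowly enough with $N$ proves (b). For the finitely many small $N$, leave everyone alone.

For (c), define
$$\psi_N(t)=\frac1N\sum_u\mathbb E[U_u\mid t_u=t]\in[0,k].$$
Every subsequence has a further subsequence along which $\psi_N$ converges weakly in $L^2$ to some $\psi\ge0$. It suffices to prove (c) along such a subsequence.

Fix $j$, and let $\varphi_T$ be the indicator of the event $\alpha(T)>\sum_{u\in T}\psi(t_u)$. Given $t_u$, two variables $\varphi_T$ and $\varphi_{T'}$ are independent if $T\cap T'=\{u\}$. So the average of $\varphi_T$ over the $j$-sets containing $u$ differs from $\mathbb E[\varphi_T\mid t_u]$ by $O(N^{-1/2})$ in $L^2$. As the payoffs are bounded, it follows that
$$\binom Nj^{-1}\sum_{|T|=j}\mathbb E\Big[\varphi_T\Big(\alpha(T)-\sum_{u\in T}U_u\Big)\Big]\longrightarrow\mathbb E\Big(\alpha(T_0)-\sum_{u\in T_0}\psi(t_u)\Big)^+,$$
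where $T_0$ is any fixed $j$-set.

By (b), this limit is zero. Thus the numbers $\psi(t_u)$ almost surely satisfy every core constraint. Weak duality gives $\mathrm{OPT}\le\sum_u\psi(t_u)$. Hence
$$0\le\frac1N\,\mathbb E\Big[\mathrm{OPT}-\sum_uU_u\Big]\le\mathbb E\psi-\mathbb E\psi_N\longrightarrow0 .\qquad\square$$

## 9. Conclusions.

Exact stability in the marriage and assignment models depends on their two-sided structure. Near stability together with exact incentives does not. In large markets, one construction provides both for coalitions of any bounded size, with or without sidepayments.

The result has three limitations. The proof gives no estimate of $N_0$. The stability guarantee concerns the fraction of an agent's coalitions that block, and does not protect any particular coalition. Finally, truthfulness holds for the lottery, before it is drawn. We do not know whether Theorem 4 holds for mixtures of deterministic strategy-proof mechanisms.

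## References

Aharoni, R. and Fleiner, T. (2003). On a Lemma of Scarf. *J. Combin. Theory Ser. B* **87** 72–80.

Alkan, A. (1988). Nonexistence of Stable Threesome Matchings. *Math. Social Sci.* **16** 207–209.

Azevedo, E. M. and Budish, E. (2019). Strategy-Proofness in the Large. *Rev. Econom. Stud.* **86** 81–116.

Dagsvik, J. K. (2000). Aggregation in Matching Markets. *Internat. Econom. Rev.* **41** 27–57.

Deimling, K. (1985). *Nonlinear Functional Analysis*. Springer, Berlin.

Dunford, N. and Schwartz, J. T. (1958). *Linear Operators, Part I*. Interscience, New York.

Edmonds, J. (1970). Submodular Functions, Matroids, and Certain Polyhedra. In *Combinatorial Structures and Their Applications*, Gordon and Breach, 69–87.

Eriksson, K. and Häggström, O. (2008). Instability of Matchings in Decentralized Markets with Various Preference Structures. *Internat. J. Game Theory* **36** 409–420.

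Gale, D. and Shapley, L. S. (1962). College Admissions and the Stability of Marriage. *Amer. Math. Monthly* **69** 9–15.

Hirsch, M. W., Pugh, C. C. and Shub, M. (1977). *Invariant Manifolds*. Lecture Notes in Math. 583, Springer, Berlin.

Hoeffding, W. (1948). A Class of Statistics with Asymptotically Normal Distribution. *Ann. Math. Statist.* **19** 293–325.

Immorlica, N. and Mahdian, M. (2005). Marriage, Honesty, and Stability. *Proc. 16th ACM-SIAM Symposium on Discrete Algorithms*, 53–62.

Kahn, J. (1996). Asymptotically Good List-Colorings. *J. Combin. Theory Ser. A* **73** 1–59.

Kaneko, M. and Wooders, M. H. (1982). Cores of Partitioning Games. *Math. Social Sci.* **3** 313–327.

Kojima, F. and Pathak, P. A. (2009). Incentives and Stability in Large Two-Sided Matching Markets. *American Economic Review* **99** 608–627.

Kojima, F., Pathak, P. A. and Roth, A. E. (2013). Matching with Couples: Stability and Incentives in Large Markets. *Quart. J. Econom.* **128** 1585–1632.

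Kuwahara, K. and Sugano, T. (2026). The Limits of Stability under Group Strategy-Proofness. arXiv:2612.04968.

Lee, S. (2017). Incentive Compatibility of Large Centralized Matching Markets. *Rev. Econom. Stud.* **84** 444–463.

McAfee, R. P. (1992). A Dominant Strategy Double Auction. *J. Econom. Theory* **56** 434–450.

Menzel, K. (2015). Large Matching Markets as Two-Sided Demand Systems. *Econometrica* **83** 897–941.

Myerson, R. B. and Satterthwaite, M. A. (1983). Efficient Mechanisms for Bilateral Trading. *J. Econom. Theory* **29** 265–281.

Nguyen, T. and Vohra, R. (2018). Near-Feasible Stable Matchings with Couples. *American Economic Review* **108** 3154–3169.

Pippenger, N. and Spencer, J. (1989). Asymptotic Behavior of the Chromatic Index for Hypergraphs. *J. Combin. Theory Ser. A* **51** 24–42.

Ravindranath, S. S., Feng, Z., Li, S., Ma, J., Kominers, S. D. and Parkes, D. C. (2021). Deep Learning for Two-Sided Matching. arXiv:2107.03427.

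Roth, A. E. (1982). The Economics of Matching: Stability and Incentives. *Math. Oper. Res.* **7** 617–628.

Roth, A. E., Rothblum, U. G. and Vande Vate, J. H. (1993). Stable Matchings, Optimal Assignments, and Linear Programming. *Math. Oper. Res.* **18** 803–828.

Rumelhart, D. E., Hinton, G. E. and Williams, R. J. (1986). Learning Representations by Back-Propagating Errors. *Nature* **323** 533–536.

Segal-Halevi, E., Hassidim, A. and Aumann, Y. (2018). Double Auctions in Markets for Multiple Kinds of Goods. *Proc. 27th IJCAI*; arXiv:1604.06210.

Shapley, L. S. and Shubik, M. (1972). The Assignment Game I: The Core. *Internat. J. Game Theory* **1** 111–130.

Sönmez, T. (1999). Strategy-Proofness and Essentially Single-Valued Cores. *Econometrica* **67** 677–689.

Sugano, T. (2025). Minimizing Instability in Strategy-Proof Matching Mechanism Using a Linear Programming Approach. arXiv:2502.12431.
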